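# EFFICIENT MONOTONE REGRESSION FOR FUNCTIONAL/LONGITUDINAL DATA, FROM SPARSE TO DENSE DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen, Gao, Fu and Zhu (2019) proved asymptotic normality of a monotone estimator of the mean of functional/longitudinal data, with a variance that depends on how subjects are weighted. We construct a monotone estimator with the same leading bias that uses the unknown within-subject covariance. We work at an interior point of positive slope, with independent observation times, a smooth covariance, positive noise variance, and a bandwidth satisfying $nh^3\to\infty$. For arbitrary numbers of measurements per subject, the estimator is asymptotically at least as concentrated as the normal limit of the best weighting scheme. When exceptionally large subjects supply a negligible share of the measurements, it is asymptotically normal with an explicit variance that covers sparse, dense, ultra-dense, and mixed designs. This variance can be strictly smaller than that of every weighting scheme in each regime. For Gaussian data and a mean with everywhere positive slope, it is the local minimax bound for the kernel-smoothed mean, over all estimators.

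*Key words and phrases:* Asymptotic efficiency, asymptotic normality, generalized least squares, monotone rearrangement, sparse and dense functional/longitudinal data, unbalanced designs.

## 1. Introduction

In cohort studies of aging, the population mean of a quantity such as gray matter volume is expected to be monotone in age. Some participants are examined once and others many times. Much of the variation lies between participants, so each visit carries information about the error at the other visits of the same person. We ask how much precision this information adds.

We use the model

$$y_{ij}=m(s_{ij})+\eta_i(s_{ij})+\sigma(s_{ij})\varepsilon_{ij},\qquad j=1,\dots,n_i;\ i=1,\dots,n. \tag{1.1}$$

The mean $m$ is monotone, say nondecreasing. The trajectories $\eta_i$ are centered with covariance $\gamma$, the errors $\varepsilon_{ij}$ are standardized, and the times have density $f$ on $[0,1]$.

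Chen et al. (2019) applied the smoothed rearrangement of Dette, Neumeyer and Pilz (2006) to a local linear fit with kernel $K$, bandwidth $h$, and weights satisfying $\sum_i n_i\omega_i=1$. Put $R=\int K^2$ and $\kappa_2=\frac12\int u^2K(u)\,du$. Their Theorems 1 and 2 give normal limits for the inverse of the estimator and for the estimator itself. The latter has bias $h^2\kappa_2\ddot m(s)$ and variance

$$\Gamma_\omega=\sum_{i=1}^n(n_i\omega_i)^2v_i,\qquad v_i=\frac{R\{\gamma(s,s)+\sigma^2(s)\}}{n_ihf(s)}+\Big(1-\frac1{n_i}\Big)\gamma(s,s). \tag{1.2}$$

Equal weights per observation (OBS) are better for sparse data, and equal weights per subject (SUBJ) are better for ultra-dense data. The minimum over all weights is

$$\Gamma_{\rm opt}=\Big(\sum_{i=1}^n v_i^{-1}\Big)^{-1}. \tag{1.3}$$

Chen et al. left the use of within-subject correlation as an open problem.

Without the monotonicity constraint, (1.2) is due to Zhang and Wang (2016), and optimal weights were studied by Zhang and Wang (2018). Minimax rates were obtained by Cai and Yuan (2011) and, up to logarithms for heterogeneous designs, by Cai, Chakraborty and Vuursteen (2024). See Gupta and Sriperumbudur (2026) for a recent treatment with general weights. These results do not identify the smallest attainable variance.

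The closest work on that question concerns bounded $n_i$. There, the seemingly unrelated kernel estimator of Wang (2003), used with the true covariance, attains the first term of our variance (2.5). Lin et al. (2004) related it to generalized least squares splines. Li (2011) used a nonparametric covariance estimate, and Yao and Li (2013) regressed errors on their predecessors. When the $n_i$ grow, a uniformly small error in $\gamma$ is no longer a small perturbation of the covariance matrices, and a second variance term appears. We know of no earlier efficiency theorem for the mean that covers this range, or mixtures of sparse and dense subjects.

We make three contributions, under the assumptions in the Appendix. First, for designs satisfying a mild balance condition, we obtain the conclusions of Theorems 1 and 2 of Chen et al. for a new estimator, with an explicit variance $V_n\le\{1+o(1)\}\Gamma_{\rm opt}$. No knowledge of $\gamma$, $\sigma$, or $f$ is needed. In mixed designs the improvement persists at the root-$n$ rate. Second, we show that the estimator asymptotically loses nothing against (1.3), even without balance. Third, we prove that $V_n$ is a local minimax bound under Gaussian sampling.

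Section 2 presents the estimator, the theory, and a confidence interval. Section 3 evaluates the gain in examples, and Section 4 discusses limitations. The assumptions are in the Appendix, and the lemmas and proofs are in the Supplementary Material that follows it.

## 2. Estimation Procedure and Theory

### 2.1. Monotone mean function estimation

Let $S_i$ and $Y_i$ be the vectors of times and responses of subject $i$, and let $g(S_i)$ be the vector of values of $g$ at these times. For a vector $S$ of times, write $\Sigma(S)=\gamma(S,S)+\operatorname{diag}\{\sigma^2(S)\}$, and put $\Sigma_i=\Sigma(S_i)$. Dots denote derivatives, $\|\cdot\|$ is the $L^2[0,1]$ norm, $H^1$ is the Sobolev space on $[0,1]$, and $K_h=h^{-1}K(\cdot/h)$.

**Step 1: covariance.** Using only the $n_i$, set aside $\lceil\sqrt n\rceil$ pilot subjects, giving priority to those with $n_i\ge2$. Let $\mathcal M$ contain the other subjects. Divide $[0,1]$ into $G=\lceil n^{1/20}\rceil$ equal cells $J_u$. Let $B_u$ be the piecewise linear function that equals one at the midpoint of $J_u$ and zero at the other midpoints, and is constant beyond the outermost midpoints.

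Let $\bar y_u$ and $\hat v_u$ be the empirical mean and variance of the pilot responses $y_{i1}$ with $s_{i1}\in J_u$. Empty averages are zero. If all pilot subjects have $n_i\ge2$, average $y_{i1}y_{i2}$ over those with $(s_{i1},s_{i2})\in J_u\times J_v$ and subtract $\bar y_u\bar y_v$. Let $\hat\Theta$ be the Frobenius projection of the resulting matrix onto the symmetric positive semidefinite matrices. Otherwise, set $\hat\Theta=0$. Define

$$\hat\gamma(t,t')=\sum_{u,v}\hat\Theta_{uv}B_u(t)B_v(t'),\qquad \hat\sigma^2(t)=\{\hat v_u-\hat\gamma(t,t)\}_+\quad(t\in J_u),$$

and let $\hat\Sigma_i$ be the corresponding matrices. We inflate them as follows:

$$W_i=\hat\Sigma_i+\lambda\Omega_i,\qquad \Omega_i=\mathrm{Id}+\gamma_0(S_i,S_i),\qquad \lambda=1/\log n,$$

$$\gamma_0(t,t')=\sum_{k\ge0}(1+k)^{-3/2}\cos(\pi kt)\cos(\pi kt').$$

The kernel $\gamma_0$ is rough enough to dominate the estimation error for every $n_i$. Because it is bounded, its first-order cost vanishes.

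**Step 2: generalized least squares.** Compute the linear spline

$$\tilde m=\arg\min_{g\in H^1}\sum_{i\in\mathcal M}\{Y_i-g(S_i)\}^TW_i^{-1}\{Y_i-g(S_i)\}+\lambda\|\dot g\|^2. \tag{2.1}$$

This fit is deliberately undersmoothed. Smooth it by setting

$$\hat m(t)=\ell_t(\tilde m),\qquad \ell_t(g)=\frac{\int_0^1K_h(u-t)g(u)\,du}{\int_0^1K_h(u-t)\,du}.$$

Write $m_h(t)=\ell_t(m)$. At an interior point, $m_h(s)=m(s)+h^2\kappa_2\ddot m(s)+o(h^2)$.

**Step 3: rearrangement.** As in Dette, Neumeyer and Pilz (2006), put

$$\hat m_E^{-1}(y)=\frac1N\sum_{k=1}^N\int\mathbf 1\{\hat m(k/N)\le y-h_dv\}K_d(v)\,dv. \tag{2.2}$$

Our estimator is the nondecreasing function $\hat m_E(s)=\inf\{y:\hat m_E^{-1}(y)\ge s\}$. The choice $h_d=0$, which simply sorts the fitted values, is allowed.

### 2.2. Theoretical results

Fix $s\in(0,1)$ with $\dot m(s)>0$. Put $n_+=\sum_in_i$ and $\bar n=n_+/n$. The limiting variance has two ingredients.

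The first measures how well the other visits predict $\eta(s)$. For a vector $T$ of times, let

$$d(T)=\gamma(s,s)-\gamma(s,T)\Sigma(T)^{-1}\gamma(T,s),\qquad q_k=E\frac1{\sigma^2(s)+d(T_{k-1})}, \tag{2.3}$$

where $T_k$ consists of $k$ independent times with density $f$. The sequence $q_k$ is nondecreasing, starts at $q_1=\{\gamma(s,s)+\sigma^2(s)\}^{-1}$, and tends to $\sigma^{-2}(s)$.

The second measures information about smooth changes in $m$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\gamma$, and put

$$Q_k(g)=E\{g(T_k)^T\Sigma(T_k)^{-1}g(T_k)\}.$$

On $\mathcal H$ we have $Q_k(g)\le\|g\|_{\mathcal H}^2$. Let $p_k$ be the limiting fraction of subjects with $n_i=k$, and let $p_\infty=1-\sum_{k<\infty}p_k$. If $p_\infty>0$, define

$$Q_{\rm mix}(g)=p_\infty\|g\|_{\mathcal H}^2+\sum_{k<\infty}p_kQ_k(g),\qquad \gamma_{\rm eff}=\sup_{0\ne g\in\mathcal H}\frac{g(s)^2}{Q_{\rm mix}(g)}. \tag{2.4}$$

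Then $\gamma(s,s)\le\gamma_{\rm eff}\le\gamma(s,s)/p_\infty$. If $p_\infty=0$, we adopt the convention $Q_{\rm mix}(g)=\|g\|_{\mathcal H}^2$, so that $\gamma_{\rm eff}=\gamma(s,s)$. Finally, set

$$V_n=A_n+\frac{\gamma_{\rm eff}}n,\qquad A_n=\frac{R}{hf(s)\sum_{i=1}^nn_iq_{n_i}}. \tag{2.5}$$

**Theorem 1.** *Under Assumptions (A)–(D),*

$$V_n^{-1/2}\{\hat m_E(s)-m_h(s)\}\xrightarrow{d}N(0,1).$$

*If also $h^4=O(V_n)$, then*

$$V_n^{-1/2}\{\hat m_E(s)-m(s)-h^2\kappa_2\ddot m(s)\}\xrightarrow{d}N(0,1),$$

$$\dot m(s)V_n^{-1/2}\Big\{\hat m_E^{-1}(m(s))-s+h^2\kappa_2\frac{\ddot m(s)}{\dot m(s)}\Big\}\xrightarrow{d}N(0,1).$$

Let $\bar q=\sum_in_iq_{n_i}/n_+$. Since $\bar q\to\sigma^{-2}(s)$ whenever $\bar n\to\infty$, the three usual regimes follow at once.

**Corollary 1.** *Suppose that (A)–(D) hold.*

*Case 1 (Sparse data). If $\bar nh\to0$, then*
$$(n_+h\bar q)^{1/2}\{\hat m_E(s)-m_h(s)\}\xrightarrow{d}N\big(0,R/f(s)\big).$$

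*Case 2 (Dense data). If $\bar nh\to C_1\in(0,\infty)$, then*
$$\sqrt n\{\hat m_E(s)-m_h(s)\}\xrightarrow{d}N\Big(0,\frac{R\sigma^2(s)}{C_1f(s)}+\gamma_{\rm eff}\Big).$$

*Case 3 (Ultra-dense data). If $\bar nh\to\infty$ and $nh^4\to0$, then*
$$\sqrt n\{\hat m_E(s)-m(s)\}\xrightarrow{d}N(0,\gamma_{\rm eff}).$$

The comparison with weighting schemes does not need the balance condition (D). Let $\bar\Phi$ be the standard normal upper tail.

**Theorem 2.** *Under (A)–(C), $V_n\le\{1+o(1)\}\Gamma_{\rm opt}$ and, for every $x>0$,*

$$\limsup_nP\{|\hat m_E(s)-m_h(s)|>x\Gamma_{\rm opt}^{1/2}\}\le2\bar\Phi(x).$$

We next compare with all estimators, including those that know $\gamma$, $\sigma$, and $f$. Put $I_n(g)=\sum_{i=1}^nQ_{n_i}(g)$. When $\min\dot m>0$, define the following sets of strictly increasing means:

$$\mathcal N_n(c)=\{m+g:\ g\in C^2[0,1],\ I_n(g)\le c^2,\ \|\dot g\|_\infty\le\tfrac12\min\dot m\}.$$

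**Theorem 3.** *Suppose that (A)–(C) hold, $\eta$ and $\varepsilon$ are Gaussian, and $\min\dot m>0$. For every $x>0$,*

$$\lim_{c\to\infty}\liminf_n\inf_{\hat\theta}\sup_{\mu\in\mathcal N_n(c)}P_\mu\{|\hat\theta-\ell_s(\mu)|>xV_n^{1/2}\}\ge2\bar\Phi(x).$$

*If (D) also holds, then for $\hat\theta=\hat m_E(s)$ the supremum converges to $2\bar\Phi(x)$ for every $c$.*

The target $\ell_s(\mu)$ fixes the bias at that of the local linear estimator. With the Epanechnikov kernel, we also obtain an exact constant for the mean itself. Fix $L,z>0$ and $c\ge z$. Let $\mathcal T_n$ consist of the $\mu\in\mathcal N_n(c)$ satisfying $|\mu(t)-\mu(s)-\dot\mu(s)(t-s)|\le L(t-s)^2/2$ for all $t$. Put

$$\mathcal R_n(\hat\theta,x)=\sup_{\mu\in\mathcal T_n}\max\big[P_\mu\{\hat\theta>\mu(s)+x\},\ P_\mu\{\hat\theta<\mu(s)-x\}\big].$$

**Corollary 2.** *Assume the conditions of Theorem 3, including (D). Let $m$ be linear, $K(u)=\frac34(1-u^2)_+$, and*

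$$Lh^2=\tfrac52zA_nV_n^{-1/2}+o(V_n^{1/2}). \tag{2.6}$$

*With $x_n=Lh^2/10+zV_n^{1/2}$, we have, for every $b\in(0,1)$,*

$$\limsup_n\mathcal R_n(\hat m_E(s),x_n)\le\bar\Phi(z)<\liminf_n\inf_{\hat\theta}\mathcal R_n(\hat\theta,bx_n).$$

The role of this kernel and the two-point argument come from independent-data theory; see Fan (1993), Donoho (1994), and Armstrong and Kolesár (2018). Condition (2.6) gives $h\asymp n_+^{-1/5}$ in the sparse case, and holds automatically in Case 3.

**Remark 1.** Our condition $nh^3\to\infty$ follows from condition (C1) of Chen et al. We do not need their requirement $h^2/h_d\to0$, and four moments suffice instead of five. We do require $\sigma>0$, $\gamma(s,s)>0$, and a kernel that is Lipschitz on the real line.

**Remark 2.** Condition (D) follows from $\sum_in_i^2=O(n\bar n^2)$, which Chen et al. assume for OBS in their Corollaries 2 and 3. It also holds almost surely when the $n_i$ are drawn independently from a fixed distribution with finite mean.

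### 2.3. Adaptive confidence interval

Define

$$\langle g,g'\rangle_n=\sum_{i\in\mathcal M}g(S_i)^TW_i^{-1}g'(S_i)+\lambda\int\dot g\,\dot g',\qquad \hat V=\sup_{0\neq g\in H^1}\frac{\ell_s(g)^2}{\langle g,g\rangle_n}.$$

The quantity $\hat V$ depends only on the data. Let $\bar\Phi(z_{\alpha/2})=\alpha/2$.

**Corollary 3.** *Under (A)–(C), $\hat V\le\{1+o_p(1)\}\Gamma_{\rm opt}$. If (D) also holds, then $\hat V/V_n\to1$ in probability, and*

$$\hat m_E(s)\pm z_{\alpha/2}\hat V^{1/2}$$

*covers $m_h(s)$ with probability tending to $1-\alpha$. If in addition $h^4=o(V_n)$, the same is true for $m(s)$.*

The interval requires no choice of regime or weighting scheme.

## 3. Efficiency Comparisons

**Example 1: equal numbers of visits.** Let $n_i=k$. If $kh\to0$, then $V_n/\Gamma_{\rm opt}=q_1/q_k+o(1)$. Since $\gamma$ is continuous and $\gamma(s,s)>0$, we have $q_1/q_k<1$ for all $k\ge2$. If $k\to\infty$, then

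$$V_n\sim\frac{R\sigma^2(s)}{nkhf(s)}+\frac{\gamma(s,s)}n,\qquad \Gamma_{\rm opt}\sim\frac{R\{\sigma^2(s)+\gamma(s,s)\}}{nkhf(s)}+\frac{\gamma(s,s)}n.$$

Between-subject variation disappears from the nonparametric term.

**Example 2: a mixed design.** Suppose that a fraction $p_\infty\in(0,1)$ of the subjects have $k$ visits with $kh\to\infty$, and the others have one visit. Then $n\Gamma_{\rm opt}\to\gamma(s,s)/p_\infty$, as if the single visits had been discarded.

The supremum in (2.4) is attained at a nonzero continuous function, where $Q_1>0$. Hence $\gamma_{\rm eff}<\gamma(s,s)/p_\infty$. For constant $\gamma$ and $\sigma$,

$$\gamma_{\rm eff}=\Big(\frac{p_\infty}\gamma+\frac{1-p_\infty}{\gamma+\sigma^2}\Big)^{-1}.$$

With $p_\infty=0.1$ and $\gamma=\sigma^2=1$, the root-$n$ variance falls from $10$ to $20/11$. The dense subjects determine the shape of $m$, and all subjects help to determine its level. This is an analogue of the gain from incomplete multivariate normal observations (Anderson (1957)).

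**Example 3: failure of balance.** Let $\lfloor n^{4/5}\rfloor$ subjects have $n$ visits and the others one. For all weights and bandwidths,

$$h^4+\Gamma_\omega\ge h^4+\frac c{nh+n^{4/5}}\ge c'n^{-4/5}.$$

Thus, when $\ddot m(s)\ne0$, the bias and variance of Chen et al. give at best the rate $n^{-2/5}$. Under (A) and (B), with $h=n^{-1/4}$, $h_d\le h^2$, and $N\ge n$, we prove that

$$\hat m_E(s)-m(s)=O_p(n^{-13/30}). \tag{3.1}$$

The gain in Theorem 2 can therefore be a power of $n$. The mechanism is weighting that varies with resolution, as in Cai, Chakraborty and Vuursteen (2024). We do not claim that (3.1) is optimal.

## 4. Discussion

Under (D), formula (2.5) gives the efficient variance for Gaussian data in all sampling regimes, and one monotone estimator attains it. The gain comes from Steps 1 and 2. Step 3 enforces monotonicity at no first-order cost, as is familiar for related corrections when the slope is positive (Westling, van der Laan and Carone (2020)). Rearrangement behaves differently at flat points (Anevski and Fougères (2019); Dette, Kroll and Volgushev (2026)), which we do not treat.

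Our results are pointwise, and the minimax statements are local. Without (D), we prove dominance but no exact limit law. For non-Gaussian data, Theorems 1 and 2 remain valid, although nonlinear methods may do better. The pilot size, $G$, and $\lambda$ were chosen to simplify the proofs, and we have not studied finite-sample performance.

## Appendix

### Assumptions

**(A) Kernels.** $K$ and $K_d$ are symmetric probability densities supported on $[-1,1]$, and $K$ is Lipschitz on $\mathbb R$.

**(B) Times and true functions.**

- (B1) The $s_{ij}$ are i.i.d. with a continuous positive density $f$ on $[0,1]$.
- (B2) $m\in C^2[0,1]$ is nondecreasing, and $\dot m(s)>0$.
- (B3) $\gamma\in C^2([0,1]^2)$ and $\gamma(s,s)>0$. The function $\sigma$ is positive and Lipschitz on $[0,1]$.
- (B4) The $\eta_i$ are i.i.d. and centered, with $\sup_tE\eta(t)^4<\infty$. The $\varepsilon_{ij}$ are i.i.d. with mean zero, variance one, and finite fourth moment. Times, trajectories, and errors are mutually independent.
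- (B5) The $n_i\ge1$ are deterministic and may depend on $n$. The limits $p_k=\lim_n n^{-1}\#\{i:n_i=k\}$ exist, as they always do along a subsequence.

**(C) Bandwidths.** $h\to0$, $nh^3\to\infty$, $0\le h_d=o(h)$, and $h_d^2+N^{-1}=o(\Gamma_{\rm opt}^{1/2})$.

**(D) Balance.** At least one of the following holds:

- (D1) $\displaystyle\lim_{M\to\infty}\limsup_n\ n_+^{-1}\sum_in_i\mathbf 1\{n_i>M(\bar n+h^{-1})\}=0$;
- (D2) $\bar n_Hh\to\infty$, where $\bar n_H$ is the harmonic mean of the $n_i$.

## Supplementary Material

Constants $c,C>0$ may change from line to line. Sums over $i$ run over $\mathcal M$ unless stated otherwise. A vector $a_i\in\mathbb R^{n_i}$ is identified with the measure $\sum_ja_{ij}\delta_{s_{ij}}$, so that $a_i(g)=a_i^Tg(S_i)$. Write $|a_i|_1=\sum_j|a_{ij}|$, $\|a_i\|_\Omega^2=a_i^T\Omega_ia_i$, and $e_i=Y_i-m(S_i)$. Let $\mathcal G$ be the $\sigma$-field generated by all times and the pilot responses. A quadratic form and its bilinear form share the same symbol.

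Abbreviate $\Gamma=\Gamma_{\rm opt}$. Since $v_i\asymp1+(n_ih)^{-1}$,

$$c/n\le\Gamma\le C/(nh)=o(h^2).$$

By (B3), $\eta$ has a continuous mean-square derivative. We may therefore use a version with paths in $H^1$ and $E\|\eta\|_{H^1}^2<\infty$. The times are independent of $\eta$, so the data are unchanged almost surely.

### S1. The working covariance

**Lemma 1.** *For any fixed times and weights $a_i$, and any $g\in H^1$,*

$$|a_i(g)|\le C\|a_i\|_\Omega\|g\|^{1/4}\|g\|_{H^1}^{3/4}. \tag{S.1}$$

*Moreover, $(E|a_i^Te_i|^{16/7})^{7/16}\le C\|a_i\|_\Omega\le C|a_i|_1$. The constants do not depend on $n_i$ or the times.*

*Proof.* The cosine series $g=\sum_kg_k\cos(\pi k\,\cdot)$ converges uniformly, and $\sum_k(1+k)^2g_k^2\asymp\|g\|_{H^1}^2$. By the Cauchy–Schwarz inequality,

$$a_i(g)^2\le\|a_i\|_\Omega^2\sum_k(1+k)^{3/2}g_k^2.$$

Hölder's inequality gives (S.1). It also gives

$$E\{\|\eta\|^{4/7}\|\eta\|_{H^1}^{12/7}\}\le(E\|\eta\|^4)^{1/7}(E\|\eta\|_{H^1}^2)^{6/7}<\infty,$$

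which bounds the required moment of $a_i(\eta_i)$. The measurement error part has fourth moment at most $C(\sum_ja_{ij}^2)^2$. The last inequality holds because $\gamma_0$ is bounded. ∎

Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals, called bins. Let $\mathcal E\in\mathcal G$ be the event that every bin contains at least $c\sqrt n$ of the times $s_{i1}$, $i\in\mathcal M$, and that

$$\Sigma_i+\tfrac12\lambda\Omega_i\preceq W_i\preceq\Sigma_i+2\lambda\Omega_i\quad\text{for all }i\in\mathcal M. \tag{S.2}$$

**Lemma 2.** *For sufficiently small $c$, $P(\mathcal E)\to1$.*

*Proof.* The bin counts follow from binomial tail bounds. Similarly, with probability tending to one, each cell contains at least $c\sqrt n/G$ pilot first times. By the fourth moment assumptions and Lipschitz continuity,

$$\max_u\sup_{t\in J_u}|\hat v_u-\gamma(t,t)-\sigma^2(t)|=O_p(Gn^{-1/4}+G^{-1}).$$

If some pilot subject has $n_i=1$, then all subjects in $\mathcal M$ have $n_i=1$, and this proves (S.2).

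Otherwise, let $\bar\eta_u$ and $\bar m_u$ be the $f$-weighted averages of $\eta$ and $m$ over $J_u$. Put $\Theta_{uv}=E\bar\eta_u\bar\eta_v$. Given membership in $J_u\times J_v$, the product $y_{i1}y_{i2}$ has mean $\bar m_u\bar m_v+\Theta_{uv}$ and bounded variance. With probability tending to one, each product cell contains at least $c\sqrt n/G^2$ pilot pairs. Summing variances over cells, and using that the projection is a contraction fixing $\Theta$, we obtain

$$\|\hat\Theta-\Theta\|_F=O_p(G^2n^{-1/4}).$$

Since $\gamma$ is Lipschitz, it follows that $\|\hat\sigma^2-\sigma^2\|_\infty=O_p(G^2n^{-1/4}+G^{-1})$.

Put $\eta^\circ=\sum_u\bar\eta_uB_u$. Bounding differences over adjacent cells by integrals of $|\dot\eta|$ gives $\|\eta-\eta^\circ\|\le CG^{-1}\|\dot\eta\|$ and $\|\dot\eta^\circ\|\le C\|\dot\eta\|$. By (S.1), for all fixed times and weights,

$$E\{a_i(\eta-\eta^\circ)\}^2\le CG^{-1/2}\|a_i\|_\Omega^2,\qquad \sum_ua_i(B_u)^2\le CG^{3/2}\|a_i\|_\Omega^2.$$

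The covariance of $\eta^\circ$ is $\sum_{u,v}\Theta_{uv}B_u(t)B_v(t')$. Hence, uniformly in $i$ and $a_i$,

$$|a_i^T(\hat\Sigma_i-\Sigma_i)a_i|\le O_p(G^{7/2}n^{-1/4}+G^{-1/4})\|a_i\|_\Omega^2.$$

The factor on the right is $O_p(n^{-1/80})=o_p(\lambda)$. ∎

### S2. An oracle inequality

Let $\ell$ be a signed measure on $[0,1]$ with bounded density, and put $F(\ell)=\sup_g\ell(g)^2/\langle g,g\rangle_n$. Thus $\hat V=F(\ell_s)$.

Call $(a_i)_{i\in\mathcal M}$ a *comparison system* for $\ell$ if each $a_i$ is a function of $S_i$ and $\sum_iEa_i(g)=\ell(g)$ for all bounded Borel $g$. A comparison system may depend on the unknown $f$, $\gamma$, and $\sigma$.

Part (a) below is the classical duality between splines and minimax linear estimators (Li (1982)). Bounding the optimal weights by comparison with inverse-density weights is an idea also used by Hirshberg and Wager (2021).

**Lemma 3.** *(a) There are $\mathcal G$-measurable $\hat a_i$ such that $\ell(\tilde m)=\sum_i\hat a_i^TY_i$ and, for all $g\in H^1$,*

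$$\sum_i\hat a_i^TW_i\hat a_i\le F(\ell),\qquad \Big|\sum_i\hat a_i(g)-\ell(g)\Big|\le\{\lambda F(\ell)\}^{1/2}\|\dot g\|.$$

*(b) For any comparison system, $F(\ell)^{1/2}\le(\sum_ia_i^T\Sigma_ia_i)^{1/2}+\Delta$ on $\mathcal E$, where*

$$E(\Delta^2\mathbf 1_{\mathcal E})\le C\lambda\sum_iE\|a_i\|_\Omega^2+\frac C{\lambda\sqrt n}\sum_iE|a_i|_1^2\le C\lambda\sum_iE|a_i|_1^2.$$

*Proof.* (a) Let $r\in H^1$ satisfy $\ell(g)=\langle r,g\rangle_n$ for all $g$, and put $\hat a_i=W_i^{-1}r(S_i)$. The normal equations of (2.1) give $\ell(\tilde m)=\sum_i\hat a_i^TY_i$. Both inequalities follow from

$$F(\ell)=\langle r,r\rangle_n=\sum_i\hat a_i^TW_i\hat a_i+\lambda\|\dot r\|^2,\qquad \ell(g)-\sum_i\hat a_i(g)=\lambda\int\dot r\dot g.$$

(b) For a bin $J$, put $x_J=(\ell-\sum_ia_i)(J)$. On $\mathcal E$, spread $x_J$ equally over the first times $s_{i1}$ in $J$, and call the resulting weights $a_i'$. The measure $\ell-\sum_i(a_i+a_i')$ then has mass zero on every bin. Let $\tau(u)$ be its mass on $(u,1]$. We have $\ell(g)=\sum_i(a_i+a_i')(g)+\int\tau\dot g$, so

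$$F(\ell)\le\sum_i(a_i+a_i')^TW_i(a_i+a_i')+\lambda^{-1}\|\tau\|^2. \tag{S.3}$$

For a Borel set $B\subset J$, the variable $(\ell-\sum_ia_i)(B)$ is a sum of independent centered terms. Its second moment is at most $\beta_J=\sum_iE\{|a_i|(J)\}^2$, and $\sum_J\beta_J\le\sum_iE|a_i|_1^2$.

On $\mathcal E$, the diagonal entries of $W_i$ are bounded, and therefore

$$\sum_ia_i'^TW_ia_i'\le Cn^{-1/2}\sum_Jx_J^2.$$

For $u\in J$, we have $|\tau(u)|\le|(\ell-\sum_ia_i)(J\cap(u,1])|+|x_J|$. Hence $E(\|\tau\|^2\mathbf 1_{\mathcal E})\le4n^{-1/2}\sum_J\beta_J$. Now apply the triangle inequality and (S.2) to the square root of (S.3). ∎

**Lemma 4.** *We have $\hat V\le\{1+o_p(1)\}\Gamma$ and $E(\hat V\mathbf 1_{\mathcal E})\le\{1+o(1)\}\Gamma$. With $Z=\hat m-m_h$, uniformly in $t\in[0,1]$,*

$$E[\{Z(t)-Z(s)\}^2\mathbf 1_{\mathcal E}]\le C\Gamma\min\{1,(t-s)^2/h^2\}. \tag{S.4}$$

*Proof.* The pilot subjects contribute $O(\sqrt n)=o(nh)$ to $\Gamma^{-1}$. Thus $\Gamma'=(\sum_{i\in\mathcal M}v_i^{-1})^{-1}\sim\Gamma$. Put $w_i=\Gamma'/v_i$.

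Suppose that $\ell$ has a density $\psi$ with $|\psi|\le B/h$, supported on a set of length at most $4h$. Then $a_{ij}=w_i\psi(s_{ij})/\{n_if(s_{ij})\}$ is a comparison system, and

$$\sum_iE|a_i|_1^2\le CB^2\sum_iw_i^2v_i\le CB^2\Gamma.$$

By Lemma 3 and (S.2),

$$E[\{\ell(\tilde m-m)\}^2\mathbf 1_{\mathcal E}]\le CE\{F(\ell)\mathbf 1_{\mathcal E}\}\le CB^2\Gamma.$$

For $\ell=\ell_t-\ell_s$ we may take $B=C\min(1,|t-s|/h)$, which proves (S.4).

For $\ell=\ell_s$, continuity gives $Ea_i^T\Sigma_ia_i=w_i^2v_i\{1+o(1)\}$ uniformly in $i$. The fourth moment of a binomial variable gives

$$E(a_i^T\Sigma_ia_i)^2\le CE|a_i|_1^4\le Cw_i^4v_i^3.$$

Thus $\sum_ia_i^T\Sigma_ia_i$ has mean $\{1+o(1)\}\Gamma$ and variance $O(\Gamma^3)$. Lemma 3(b) yields both claims about $\hat V$. ∎

### S3. Normal approximation and rearrangement

From now on, $\hat a_i$ and $r$ correspond to $\ell_s$. Put $\tilde V=\sum_i\hat a_i^T\Sigma_i\hat a_i$, the conditional variance of $\hat m(s)$ given $\mathcal G$. On $\mathcal E$, $\tilde V\le\hat V$.

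**Lemma 5.** *Uniformly on $\mathcal E$ and for $u$ in bounded sets,*

$$E[\exp\{\mathrm iuZ(s)/\hat V^{1/2}\}\mid\mathcal G]-\exp\{-u^2\tilde V/(2\hat V)\}\to0.$$

*Proof.* If $t$ and $s_{i1}$ lie in the same bin $J$, then $r(t)^2\le2r(s_{i1})^2+2|J|\int_J\dot r^2$. Average over such $i$, integrate over $t$, and sum over bins. On $\mathcal E$ this gives

$$n\|r\|^2\le C\sum_ir(s_{i1})^2+C\|\dot r\|^2\le C\hat V/\lambda.$$

Here we used $r(s_{i1})^2\le(W_i)_{11}\,r(S_i)^TW_i^{-1}r(S_i)$. Also $\|r\|_{H^1}^2\le C\hat V/\lambda$. By (S.1) and (S.2),

$$\tfrac12\lambda\|\hat a_i\|_\Omega^2\le\hat a_i^TW_i\hat a_i=\hat a_i(r)\le C\|\hat a_i\|_\Omega\,n^{-1/8}(\hat V/\lambda)^{1/2}.$$

Hence $\max_i\|\hat a_i\|_\Omega^2\le C\lambda^{-3}n^{-1/4}\hat V$, while $\sum_i\|\hat a_i\|_\Omega^2\le2\hat V/\lambda$. Lemma 1 now yields

$$\hat V^{-8/7}\sum_iE(|\hat a_i^Te_i|^{16/7}\mid\mathcal G)\le C\lambda^{-10/7}n^{-1/28}\to0.$$

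Given $\mathcal G$, the variables $\hat a_i^Te_i/\hat V^{1/2}$ are independent and centered. Replacing them one at a time by normal variables of equal variance changes the characteristic function by at most $C|u|^{16/7}$ times the last display. Finally, the conditional bias is at most $C(\lambda\hat V)^{1/2}$ by Lemma 3(a). ∎

**Lemma 6.** *Put $\delta_n=\Gamma/h+h_d\Gamma^{1/2}/h+h_d^2+N^{-1}$. Then $\delta_n=o(\Gamma^{1/2})$ and*

$$\hat m_E(s)-\hat m(s)=O_p(\delta_n).$$

*For any random $u_n=O_p(\Gamma^{1/2})$,*

$$\hat m_E^{-1}\{\hat m(s)+u_n\}=s+u_n/\dot m(s)+o_p(\Gamma^{1/2}). \tag{S.5}$$

*Proof.* The order of $\delta_n$ follows from (C) and $\Gamma=o(h^2)$.

On a fixed neighborhood of $s$, $\dot m_h\ge c$ and $|\ddot m_h|\le C$. For small $|u|$, let $t_u$ be the point of this neighborhood with $m_h(t_u)=m_h(s)+u$. Then $t_u=s+u/\dot m_h(s)+O(u^2)$. Since $m$ is nondecreasing and $m_h\to m$ uniformly, for large $n$ we have

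$$\{m_h(t)-m_h(t_u)\}\operatorname{sign}(t-t_u)\ge c|t-t_u|\quad\text{for all }t\in[0,1].$$

Thus $\mathbf 1\{\hat m(t)\le\hat m(s)+u\}$ can differ from $\mathbf 1\{t\le t_u\}$ only if $|Z(t)-Z(s)|\ge c|t-t_u|$. Use (S.4) and $(t-s)^2\le2(t-t_u)^2+Cu^2$. For $t\ne t_u$, the probability that the indicators differ and $\mathcal E$ occurs is at most

$$C\Gamma\min\{h^{-2},(t-t_u)^{-2}\}+C\min\Big\{1,\frac{\Gamma u^2}{h^2(t-t_u)^2}\Big\}.$$

This is a bounded unimodal function of $t$. Its average over the grid is therefore at most its integral plus $C/N$. The integral is at most $C(\Gamma+|u|\Gamma^{1/2})/h$.

Replace $u$ by $u-h_dv$ and integrate against the symmetric density $K_d$. We obtain

$$E\Big[\Big|\hat m_E^{-1}\{\hat m(s)+u\}-s-\frac u{\dot m_h(s)}\Big|\mathbf 1_{\mathcal E}\Big]\le C\Big(\delta_n+\frac{|u|\Gamma^{1/2}}h+u^2\Big).$$

With $u=\pm M\delta_n$, Markov's inequality gives $P\{|\hat m_E(s)-\hat m(s)|>M\delta_n\}\le C/M+o(1)$. With $u=x\Gamma^{1/2}$, it gives (S.5) for each fixed $x$. Monotonicity in $x$ makes the convergence uniform on bounded sets, which allows random $u_n$. ∎

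### S4. The efficient variance

Put $d_k=Ed(T_{k-1})$. The quantity $d(T)$ is the mean squared error of the best linear predictor of $\eta(s)$ from the centered responses at $T$. It decreases when times are added. Averages of responses near $s$ predict $\eta(s)$ consistently, so $d_k\downarrow0$ and $q_k\uparrow\sigma^{-2}(s)$.

The norm $Q_{\rm mix}^{1/2}$ is equivalent to $\|\cdot\|_{\mathcal H}$. Let $\phi_*\in\mathcal H$ represent evaluation at $s$, so that

$$Q_{\rm mix}(\phi_*,g)=g(s),\qquad \phi_*(s)=Q_{\rm mix}(\phi_*)=\gamma_{\rm eff}.$$

**Lemma 7.** *Fix a nonzero continuous $\psi$ supported on $[-1,1]$ and a nonzero $\phi\in\mathcal H$. Put $\psi^h=\psi\{(\cdot-s)/h\}$. Uniformly in $\alpha,\beta\in\mathbb R$,*

$$I_n(\alpha\psi^h+\beta\phi)\le\{1+o(1)\}\Big\{\alpha^2\frac R{A_n}\int\psi^2+n\beta^2Q_{\rm mix}(\phi)\Big\}. \tag{S.6}$$

*Consequently, there are $g_n\in C^2[0,1]$ with*

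$$I_n(g_n)\le1,\qquad\|\dot g_n\|_\infty\to0,\qquad\ell_s(g_n)\sim V_n^{1/2}. \tag{S.7}$$

*Proof. The local term.* The first diagonal entry of $\Sigma(T_k)^{-1}$ is the reciprocal of the residual variance of the first response given the others. For fixed $k$, the off-diagonal entries contribute $O(h^2)$ to $Q_k(\psi^h)$. Hence

$$Q_k(\psi^h)\sim khf(s)q_k\int\psi^2.$$

For all $k$, we have $\Sigma^{-1}\preceq\operatorname{diag}(\sigma^{-2})$. Since $q_k\to\sigma^{-2}(s)$, the bound $Q_k(\psi^h)\le\{1+o(1)\}khf(s)q_k\int\psi^2$ holds uniformly in $k$.

*The global term.* We have

$$\phi(T)^T\Sigma(T)^{-1}\phi(T)=\sup_a\{2a(\phi)-a^T\Sigma(T)a\},\qquad 2a(\phi)\le\|\phi\|_{\mathcal H}^2+a^T\gamma(T,T)a.$$

Thus $Q_k(\phi)\le\|\phi\|_{\mathcal H}^2$, and (B5) gives $\limsup_nn^{-1}I_n(\phi)\le Q_{\rm mix}(\phi)$.

For bounded $\chi$, put $\phi_\chi=\int\gamma(\cdot,t)\chi(t)\,dt$. Choosing $a_j=\chi(t_j)/\{kf(t_j)\}$ in the supremum gives

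$$Q_k(\phi)\ge\|\phi\|_{\mathcal H}^2-\|\phi-\phi_\chi\|_{\mathcal H}^2-C_\chi/k.$$

The functions $\phi_\chi$ are dense in $\mathcal H$, because $\langle g,\phi_\chi\rangle_{\mathcal H}=\int g\chi$ and all $g\in\mathcal H$ are continuous. Hence $Q_k(\phi)\to\|\phi\|_{\mathcal H}^2$.

*The cross term.* At the maximizer $a=\Sigma(T_k)^{-1}\phi(T_k)$, the two relations above imply

$$\sum_j\sigma^2(t_j)a_j^2\le\|\phi\|_{\mathcal H}^2-\phi(T_k)^T\Sigma(T_k)^{-1}\phi(T_k).$$

In particular, the $a_j$ are bounded. Since $Q_k(\psi^h,\phi)=Ea(\psi^h)$,

$$|Q_k(\psi^h,\phi)|\le C\min\big[kh,\ (kh)^{1/2}\{\|\phi\|_{\mathcal H}^2-Q_k(\phi)\}^{1/2}\big].$$

This is $o\{(kh)^{1/2}\}$ uniformly in $k$. Its sum over all subjects is $o\{(nn_+h)^{1/2}\}$. Since $A_n^{-1}\asymp n_+h$, (S.6) follows.

For (S.7), take $\psi\in C^2$ uniformly close to $K$. Take $\phi$ close to $\phi_*$ in $\mathcal H$ and equal to a finite combination of functions $\gamma(\cdot,t)$, so that $\phi\in C^2$. Put

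$$g=V_n^{-1/2}(A_n\psi^h/R+\phi/n).$$

Then $\|\dot g\|_\infty\le C(A_n^{1/2}/h+n^{-1/2})\to0$. Given $\epsilon>0$, sufficiently close choices give $I_n(g)\le1+\epsilon$ and $|\ell_s(g)V_n^{-1/2}-1|\le\epsilon$ for large $n$. A diagonal argument and rescaling finish the proof. ∎

**Lemma 8.** *Under (D), $\Gamma=O(V_n)$ and $E(\hat V\mathbf 1_{\mathcal E})\le\{1+o(1)\}V_n$.*

*Proof.* Under (D2), the SUBJ weights give $\Gamma\le\{1+o(1)\}\gamma(s,s)/n\le\{1+o(1)\}V_n$, and Lemma 4 applies.

Assume (D1). Put $\rho=(n_+h)^{-1}+n^{-1}$, so that $\rho\asymp V_n$ and $n_+\rho=\bar n+h^{-1}$. Fix $\epsilon\in(0,1/4)$. By (D1) and $\sqrt n\rho\to0$, there is an $M_1$ such that

$$\mathcal L=\{i\in\mathcal M:n_i\le M_1n_+\rho\}$$

satisfies, for large $n$,

$$\sum_{i\in\mathcal L}n_i\ge(1-\epsilon)n_+,\qquad\sum_{i\in\mathcal L}n_i^2\le M_1n_+^2\rho. \tag{S.8}$$

OBS weights on $\mathcal L$ show that $\Gamma=O(\rho)$.

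We now construct a comparison system $a^{(1)}+a^{(2)}$ for $\ell_s$. Fix an integer $M$. Below, $C$ may depend on $M_1$ but not on $M$, whereas $C_M$ may depend on both.

*Step 1: subtract predictions.* For $i\in\mathcal L$, let $T_{ij}$ consist of the times with the $(n_i\wedge M)-1$ indices that follow $j$ cyclically. Let $b_{ij}=\Sigma(T_{ij})^{-1}\gamma(T_{ij},s)$, regarded as weights on those times. Then $|b_{ij}|_1\le C_M$. Define

$$\Lambda=\sum_{i\in\mathcal L}n_iq_{n_i\wedge M},\qquad u_{ij}=\frac{K_h(s_{ij}-s)}{\Lambda f(s_{ij})\{\sigma^2(s)+d(T_{ij})\}},\qquad a_i^{(1)}=\sum_ju_{ij}(\delta_{s_{ij}}-b_{ij}).$$

Set $u_{ij}=0$ and $a_i^{(1)}=0$ for $i\notin\mathcal L$. Since $s_{ij}$ and $T_{ij}$ are independent,

$$\sum_iEa_i^{(1)}=\ell_s-\nu,\qquad\nu=\sum_{i,j}E(u_{ij}b_{ij}),$$

and $\nu$ has a density bounded by $C_M$. For $j\ne j'$,

$$Eu_{ij}\le C/n_+,\qquad Eu_{ij}^2\le C/(n_+^2h),\qquad Eu_{ij}u_{ij'}\le C/n_+^2.$$

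Hence $\sum_iE|a_i^{(1)}|_1^2\le C_M\rho$ by (S.8).

Put $\xi_{ij}=\eta_i(s_{ij})-b_{ij}^Te_i$. The error $\sum_ia_i^{(1)T}e_i$ equals $U+U'$, where

$$U=\sum_{i,j}u_{ij}\sigma(s_{ij})\varepsilon_{ij},\qquad U'=\sum_{i,j}u_{ij}\xi_{ij}.$$

When $u_{ij}\neq0$, we have $E(\xi_{ij}^2\mid S_i)=d(T_{ij})+O(h)$. Also, $\varepsilon_{ij}$ is independent of $\xi_{ij}$. The diagonal terms of $E(U+U')^2$ therefore sum to $\{1+o(1)\}R/\{hf(s)\Lambda\}$.

Within subject $i$, there are at most $2Mn_i$ ordered pairs $j\neq j'$ for which one index is used in the predictor of the other. Over all subjects, these pairs contribute $O(M/n_+)=o(\rho)$.

Other pairs occur only when $n_i>M$. For them, $\varepsilon_{ij}$ and $\varepsilon_{ij'}$ contribute no covariance, and $(s_{ij},s_{ij'})$ is independent of $(T_{ij},T_{ij'})$. Each such pair contributes at most $C(d_M+h)/n_+^2$. By (S.8),

$$E(U+U')^2\le\frac R{hf(s)\Lambda}+\{Cd_M+o(1)\}\rho. \tag{S.9}$$

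Subjects with $n_i\le M$ supply at most a fraction $M/\bar n$ of all measurements. The same count therefore gives

$$EU'^2\le C\{d_M+M/\bar n+o(1)\}\rho. \tag{S.10}$$

Furthermore, with $C_0=\{q_1\sigma^2(s)\}^{-1}$,

$$\Lambda\ge q_M\sigma^2(s)(1-C_0\epsilon)\sum_{i=1}^nn_iq_{n_i}. \tag{S.11}$$

It remains to add a comparison system $a^{(2)}$ for $\nu$. Write $U''=\sum_ia_i^{(2)T}e_i$. By passing to subsequences, we may assume that either $\bar nh\to0$ or $\liminf\bar nh>0$.

*Step 2: the case $\bar nh\to0$.* Let $a_i^{(2)}$ put weight $(d\nu/dt)(s_{i1})/\{|\mathcal M|f(s_{i1})\}$ on $s_{i1}$. Then $\sum_iE|a_i^{(2)}|_1^2$ and $EU''^2$ are at most $C_M/n=o(\rho)$.

*Step 3: the case $\liminf\bar nh>0$.* Now $\bar n\to\infty$ and $\rho\asymp1/n$. The subjects of $\mathcal L$ with $n_i\ge\bar n/2$ supply at least $n_+/4$ measurements, and each supplies at most $C\bar n$. Hence $p_\infty>0$. Choose $k_n\to\infty$ so slowly that $\mathcal J=\{i\in\mathcal M:n_i>k_n\}$ satisfies $|\mathcal J|/n\to p_\infty$.

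For $n_i\le M$, put $a_i^{(2)}=n^{-1}\Sigma_i^{-1}\phi_*(S_i)$. Let $\nu'$ be the sum of the expectations of these measures. The density $\chi$ of $\nu-\nu'$ is bounded by $C_M$. For $i\in\mathcal J$, put

$$a_{ij}^{(2)}=\frac{\chi(s_{ij})}{|\mathcal J|\,n_if(s_{ij})},$$

and set all other weights to zero. This is a comparison system for $\nu$ with $|a_{ij}^{(2)}|\le C_M/(nn_i)$. Thus $\sum_iE|a_i^{(2)}|_1^2\le C_M/n$.

Let $\|\nu\|_*^2=\iint\gamma\,d\nu\,d\nu$, which is the squared dual norm on $\mathcal H$. Since $k_n\to\infty$,

$$nEU''^2\le\sum_{k\le M}p_kQ_k(\phi_*)+p_\infty^{-1}\|\nu-\nu'\|_*^2+o(1). \tag{S.12}$$

We have $\sum_{i,j}Eu_{ij}=1$ and $\|b_{ij}-\delta_s\|_*^2\le d(T_{ij})$. Therefore

$$\|\nu-\delta_s\|_*\le Cd_M^{1/2}+o(1).$$

For $g\in\mathcal H$, the definition of $\phi_*$ gives

$$(\delta_s-\nu')(g)=p_\infty\langle\phi_*,g\rangle_{\mathcal H}+\sum_{M<k<\infty}p_kQ_k(\phi_*,g)+o(1)\|g\|_{\mathcal H}.$$

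Put $\zeta_M=d_M^{1/2}+\sum_{M<k<\infty}p_k$, which tends to zero. The last two displays show that $\|\nu-\nu'\|_*\le p_\infty\|\phi_*\|_{\mathcal H}+C\zeta_M+o(1)$. Substituting in (S.12),

$$nEU''^2\le\gamma_{\rm eff}+C\zeta_M+o(1).$$

For the cross terms,

$$|EUU''|=\Big|\sum_{i,j}E\{u_{ij}\sigma^2(s_{ij})a_{ij}^{(2)}\}\Big|\le C_M/n_+=o(\rho),$$

and $|EU'U''|\le\{C\zeta_M+o(1)\}\rho$ by (S.10).

*Step 4: conclusion.* In both cases, $a=a^{(1)}+a^{(2)}$ is a comparison system for $\ell_s$ with $\sum_iE|a_i|_1^2\le C_M\rho$. By (S.9) and Steps 2 and 3,

$$\sum_iEa_i^T\Sigma_ia_i\le\frac R{hf(s)\Lambda}+\frac{\gamma_{\rm eff}}n+\{C\zeta_M+o(1)\}\rho.$$

By Lemma 3(b), the same bound holds for $E(\hat V\mathbf 1_{\mathcal E})$. Use (S.11), and let $n\to\infty$, then $M\to\infty$, then $\epsilon\to0$. ∎

### S5. Proofs of the main results

*Proof of Theorem 2.* Take the comparison system for $\ell_s$ in Lemma 4, and $g_n$ from (S.7). The Cauchy–Schwarz inequality gives

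$$\ell_s(g_n)^2\le I_n(g_n)\sum_iEa_i^T\Sigma_ia_i\le\{1+o(1)\}\Gamma.$$

This is the first claim.

By Lemma 4, $\tilde V\le\hat V\le\{1+o_p(1)\}\Gamma$ on $\mathcal E$. Along a subsequence of any subsequence, $\tilde V/\Gamma$ therefore converges in law to some $\vartheta^2$ with values in $[0,1]$. By Lemma 5, $Z(s)/\Gamma^{1/2}$ converges in law to $\vartheta$ times an independent standard normal variable. By Lemma 6, so does $\{\hat m_E(s)-m_h(s)\}/\Gamma^{1/2}$. The tail bound follows. ∎

*Proof of Theorem 1 and Corollary 3.* With $g_n$ from (S.7), put

$$X=\hat V\mathbf 1_{\mathcal E}/V_n,\qquad \hat I=\sum_ig_n(S_i)^T\Sigma_i^{-1}g_n(S_i).$$

Lemmas 7 and 8 give $E\hat I\le1$ and $EX\le1+o(1)$. By the Cauchy–Schwarz inequality and Lemma 3(a),

$$\tilde V\hat I\ge\Big\{\sum_i\hat a_i(g_n)\Big\}^2=V_n\{1+o_p(1)\}. \tag{S.13}$$

Thus $(X\hat I)^{1/2}\ge1-o_p(1)$, while $E(X\hat I)^{1/2}\le1+o(1)$. It follows that $(X\hat I)^{1/2}\to1$ in $L^1$, and then that $E(X^{1/2}-\hat I^{1/2})^2\to0$. Hence $X$ and $\hat I$ both tend to one in probability. Together with (S.13) and $\tilde V\le\hat V$, this gives

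$$\hat V/V_n\to1,\qquad\tilde V/V_n\to1\quad\text{in probability}. \tag{S.14}$$

Lemma 5 now yields $Z(s)/V_n^{1/2}\xrightarrow{d}N(0,1)$. By Theorem 2 and Lemma 8, $\Gamma\asymp V_n$, so Lemma 6 transfers the limit to $\hat m_E(s)$.

If $h^4=O(V_n)$, the expansion of $m_h(s)$ gives the second limit. The third follows from (S.5) with $u_n=m(s)-\hat m(s)$. Corollary 3 follows from Lemma 4, (S.14), and Slutsky's theorem. ∎

*Proof of Theorem 3.* Take $g_n$ from (S.7). For large $n$, $m+tg_n\in\mathcal N_n(c)$ whenever $|t|\le c$. Given all times, this family is a Gaussian shift in $t$. Its information $\hat I$, now summed over all subjects, satisfies $E\hat I\le1$.

Give $t$ a $N(0,\tau_0^2)$ prior. The posterior is normal with precision $\hat I+\tau_0^{-2}$. The Bayes probability of an error exceeding $xV_n^{1/2}$ is therefore at least

$$2E\,\bar\Phi\Big\{\frac{xV_n^{1/2}}{\ell_s(g_n)}(\hat I+\tau_0^{-2})^{1/2}\Big\}.$$

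For $a>0$, the map $v\mapsto\bar\Phi(a\sqrt v)$ is convex and decreasing. By Jensen's inequality, the display is at least $2\bar\Phi\{x(1+\tau_0^{-2})^{1/2}\}+o(1)$. Subtract the prior mass $2\bar\Phi(c/\tau_0)$ of $\{|t|>c\}$. Letting $c\to\infty$ and then $\tau_0\to\infty$ proves the lower bound.

For attainment, take any sequence $\mu_n\in\mathcal N_n(c)$. Under $P_{\mu_n}$ and given the times, $\log(dP_{\mu_n}/dP_m)$ is normal with mean equal to half its variance. That variance has expectation at most $c^2$. The log likelihood ratio is thus tight, and $P_{\mu_n}$ is contiguous to $P_m$.

Consequently, (S.14) and $\hat m_E(s)-\hat m(s)=o_p(V_n^{1/2})$ also hold under $P_{\mu_n}$. Given $\mathcal G$, $\hat m(s)$ is normal with variance $\tilde V$. By Lemma 3(a), its mean is within $C(\lambda\hat V)^{1/2}$ of $\ell_s(\mu_n)$. Hence $V_n^{-1/2}\{\hat m_E(s)-\ell_s(\mu_n)\}\xrightarrow{d}N(0,1)$ along every such sequence. ∎

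*Proof of Corollary 2.* Here $R=3/5$ and $\kappa_2=1/10$. On $\mathcal T_n$ we have $|\ell_s(\mu)-\mu(s)|\le Lh^2/10$. The upper bound follows from the last limit in the preceding proof.

For the lower bound, fix $b'\in(b,1)$. Take $\psi\in C^2$ with $0\le\psi\le K$ and $\psi=K$ on $[-1+\epsilon,1-\epsilon]$. Take $\phi\in\mathcal H\cap C^2$ with $\|\phi-\phi_*\|_{\mathcal H}\le\epsilon$. Put

$$g=b'\Big(\alpha_n\psi^h+\frac{z\phi}{nV_n^{1/2}}\Big),\qquad\alpha_n=\min\Big(\frac{5zA_n}{3V_n^{1/2}},\ \frac{2Lh^2}3\Big).$$

By (2.6), the two entries of the minimum differ by $o(V_n^{1/2})$, and

$$x_n=zV_n^{-1/2}(5A_n/4+\gamma_{\rm eff}/n)+o(V_n^{1/2}).$$

For small $\epsilon$ and large $n$, we therefore have $g(s)>bx_n$, and (S.6) gives $I_n(g)\le b'z^2$. Moreover, $\|\dot g\|_\infty\to0$ and $|\psi(u)-\psi(0)|\le\frac34u^2/(1-\epsilon)^2$, while the second derivative of the $\phi$ term tends to zero uniformly. Thus $m\pm g\in\mathcal T_n$.

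Any estimator defines a test between $m+g$ and $m-g$ by comparison with $m(s)$. By the Neyman–Pearson lemma conditional on the times, and Jensen's inequality, its two error probabilities sum to at least $2\bar\Phi(z\sqrt{b'})$. Hence $\mathcal R_n(\hat\theta,bx_n)\ge\bar\Phi(z\sqrt{b'})>\bar\Phi(z)$. ∎

*Proof of (3.1).* The set $\mathcal M$ contains $n'\asymp n$ subjects with one visit and $k'\asymp n^{4/5}$ with $n$ visits. Put $h'=n^{-2/15}$. Give the two groups the respective weights

$$\frac{K_{h'}(s_{i1}-s)}{n'f(s_{i1})}\qquad\text{and}\qquad\frac{(K_h-K_{h'})(s_{ij}-s)}{k'nf(s_{ij})}.$$

This is a comparison system for $\ell_s$, with $\sum_iE|a_i|_1^2=O(n^{-4/5})$.

The function $(K_h-K_{h'})(\cdot-s)$ has integral zero and is supported within $h'$ of $s$. Its $k$th cosine coefficient is thus $O\{\min(1,kh')\}$. Therefore

$$\sum_iE\|a_i\|_\Omega^2\le C\Big(\frac1{nh'}+\frac{\sqrt{h'}}{k'}+\frac1{k'nh}\Big)=O(n^{-13/15}).$$

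Lemmas 1 and 3 give $\hat V=O_p(n^{-13/15})$ and $Z(s)=O_p(n^{-13/30})$. Finally, $m_h(s)-m(s)=O(n^{-1/2})$, and $\delta_n=O(n^{-11/20})$ in Lemma 6 because $\Gamma\asymp n^{-4/5}$. ∎
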